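\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb,enumerate}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\IG}{\mathrm{IG}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Moderate deviations for directed polymers]{Lindeberg's method for moderate deviations of directed polymers}
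\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the directed polymer in an $N\times N$ square with i.i.d.\ standardized weights such that $\E e^{c|\omega|^p}<\infty$ for some $c>0$ and $p\in[1,3/2]$. Using Lindeberg's method we prove that, on a logarithmic scale, the free energy has the Tracy--Widom upper tail $\exp(-\frac43s^{3/2})$. The inverse temperature $\beta$ has to tend to zero, but may do so arbitrarily slowly, and the deviation $x$ has to satisfy
$\max\{(\beta^4N)^{1/3},\log N,\beta^7N\}\ll x\ll\beta^{4-2p}N$.
For our explicit centering, neither $\beta^7N$ nor $\beta^{4-2p}N$ can be improved in general. For small fixed $\beta$ we obtain the replica formula, with explicit errors, for the moments of any positive real order up to a small multiple of $\beta^{-p}$, and the limiting free energy up to $O(\beta^7)$.
\end{abstract}

\maketitle

\section{Introduction}

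Lindeberg's proof of the central limit theorem \cite{Lin} exchanges the given random variables for ones with which one can compute, and controls the price of the exchange. Eichelsbacher and L\"owe \cite{EL} observed that this also yields moderate deviation principles (MDPs), if one studies quotients of Laplace transforms in place of differences of expectations. They treat sums, martingales and random sums, where the transform factorizes, at least conditionally. They also recall a general expectation: the rate function of an MDP should be the logarithmic tail of the limit law, Gaussian or not, and it should be universal. One of their references for the non-Gaussian case is \cite{LM} on longest increasing subsequences. There the limit law is the Tracy--Widom distribution and the rate is $\frac43s^{3/2}$, but the proof rests on an exact formula and says nothing about universality. In the present paper we obtain this rate, by replacement, for a model of the same kind with general weights.

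The model is the directed polymer. Let $(\omega_z)_{z\in\N^2}$ be i.i.d.\ with mean zero and variance one, let $\beta>0$, and put $Y_z=e^{\beta\omega_z}/\E e^{\beta\omega_z}$. Let $\pi$ be the uniform distribution on the up-right paths $\gamma$ from $(1,1)$ to $(N,N)$. The normalized partition function is
\begin{equation}\label{W}
W=W_N=\pi\Bigl[\prod_{z\in\gamma}Y_z\Bigr].
\end{equation}
We write
\begin{equation}\label{par}
\sigma^2=\Var Y_z,\qquad \tau=\frac{\sigma^2}{1+\sigma^2},\qquad s_N=(4\beta^4N)^{1/3},
\end{equation}
so that $\sigma^2\sim\tau\sim\beta^2$ as $\beta\to0$. Alberts, Khanin and Quastel \cite{AKQ1} predicted that $\log W$ has Tracy--Widom fluctuations of order $s_N$ when $\beta=N^{-\alpha}$ and $0<\alpha<1/4$.

We say that random variables $\xi_N$ obey an \emph{upper tail MDP} with speed $v_N\to\infty$ and rate function $I$ if
\[
\lim_{N\to\infty}\frac1{v_N}\log\P(\xi_N\ge y)=-I(y)\qquad\text{for all }y>0 .
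\]
The notation $a_N\ll b_N$ means $a_N/b_N\to0$. Suppose that $\E e^{c|\omega_z|^p}<\infty$ for some $c>0$ and $p\in[1,3/2]$, and that $\beta=\beta_N\to0$ at any rate. Our main result, Theorem \ref{main}, implies that
\[
\P\Bigl(\log W_N+\frac{\tau^2N}3\ge x_N\Bigr)=\exp\Bigl(-\Bigl(\frac43+o(1)\Bigr)\Bigl(\frac{x_N}{s_N}\Bigr)^{3/2}\Bigr)
\]
whenever
\[
\max\{s_N,\ \log N,\ \beta^7N\}\ll x_N\ll\beta^{4-2p}N .
\]
For $\beta=N^{-\alpha}$ with $2/17\le\alpha<1/4$ this window begins directly at the fluctuation scale. Theorem \ref{sharp} shows that universality in this form ends where the window does. At $x_N=\beta^7N$ the skewness of the weights becomes visible, and at $x_N=\beta^{4-2p}N$ their tail can take over. For small fixed $\beta$ we obtain the $3/2$-law for the large deviation rate in the corresponding window, Kardar's replica formula \cite{Kar} for non-integer moments, and the expansion $-\tau^2/6+O(\beta^7)$ of the free energy per step.

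Sharp upper tails in this class have so far been derived from some exact structure. For the log-gamma polymer of Sepp\"al\"ainen \cite{Sep}, the large deviation rate was found in \cite{GS}, and moderate deviation bounds are in \cite{BCD,LS}. Two-sided bounds for a wider family of stationary models appear in \cite{Gen}. For the KPZ equation see \cite{CG,DT,GH}; in particular, Das and Tsai \cite{DT} proved the replica formula for all positive real moments. The polymer with general weights converges to the KPZ equation when $\beta^4N$ is fixed \cite{AKQ2}, whereas we allow $N$ to be arbitrarily large compared with $\beta^{-4}$. For general weights, Lacoin \cite{Lac} determined the order of the free energy up to a logarithm, and Nakashima \cite{Nak} proved that it is $-\beta^4/6+o(\beta^4)$. The lower part of our window thus consists of deviations that this asymptotics does not resolve.

The closest earlier work uses replacement to prove convergence in distribution. The idea of comparing with the log-gamma polymer is due to Krishnan and Quastel \cite{KQ}, who assume that sufficiently many moments match. Ransford \cite{Ran} needs only two matching moments for $1/5<\alpha<1/4$. As far as we know, P.~Agarwal later enlarged this range to $\alpha>1/8$.

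For moderate deviations the replacement has to be done under the law tilted by $W^\lambda$. Its density may be exponentially large, so estimates that hold with high probability under $\P$ do not suffice. The price of the replacement is governed by the tilted expectation of the number of sites where three independent polymer paths meet. Our main step is a bound on this number that is valid for all $N$.

Section 2 contains this bound and the resulting comparison theorem. Section 3 proves the MDP and shows that its window is sharp. Section 4 treats fixed $\beta$. We do not study the lower tail. When $s_N\ll\beta^7N$, one expects an MDP below our window as well, around a non-universal center. We do not prove this.

\section{The replacement trick for partition functions}

In this section $W$ is defined by \eqref{W} for more general positive weights, and $N\ge2$. Fix $p\in[1,3/2]$ and $K\ge1$. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $p$ and $K$. The parameter $\sigma>0$ is assumed small in terms of $p$ and $K$. Put
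\[
h(x)=\min\{x^p,\sigma^{1-p}x\},\qquad x\ge1 .
\]
Then $h(1)=1$, the slope of $h$ is at least one, and $h(x)=x^p$ for $\sigma x\le1$.

\begin{ass}\label{adm}
The pairs $(Y_z,X_z)$ are independent, and
\[
\E Y_z=1,\qquad X_z\ge1,\qquad|\log Y_z|\le\sigma X_z,\qquad \E e^{h(X_z)/K}\le K .
\]
\end{ass}

Define $F(\lambda)=\lambda^{-1}\log\E W^\lambda$ for $\lambda>0$, and $F(0)=\E\log W$.

\begin{theorem}\label{comp}
There is $\delta_0=\delta_0(p,K)>0$ with the following property. Let $Y^0$ and $Y^1$ be i.i.d.\ environments that satisfy Assumption \ref{adm} and both have variance $\sigma^2$. Put
$\Delta=|\E(\log Y^0_z)^3|+|\E(\log Y^1_z)^3|+\sigma^4$. Then the corresponding functions $F^0,F^1$ satisfy
\[
|F^1(\lambda)-F^0(\lambda)|\le
\begin{cases}
C\Delta\,(\sigma^4N+\log N),&0\le\lambda\le1,\\[2pt]
C(\sigma+\lambda^2\sigma^{2p})\lambda^2\sigma^4N+C\log N,&1\le\lambda\le\delta_0\sigma^{-p}.
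\end{cases}
\]
\end{theorem}

The proof occupies the rest of this section. Let $Q$ be the polymer measure, with density $W^{-1}\prod_{z\in\gamma}Y_z$ with respect to $\pi$, and let $\mu_z=Q(z\in\gamma)$. Write
\[
\E_\lambda[\,\cdot\,]=\frac{\E[W^\lambda\,\cdot\,]}{\E W^\lambda},\qquad M_k=M_k(\lambda)=\E_\lambda\sum_z\mu_z^k .
\]
Note that $M_1=2N-1$ and $M_2^2\le M_1M_3$.

\subsection{A single site}

Let $W^z$ and $m_z$ be the values of $W$ and $\mu_z$ when $Y_z$ is replaced by $1$. Then
\[
W=W^z\bigl(1+m_z(Y_z-1)\bigr),\qquad \mu_z=\frac{m_zY_z}{1+m_z(Y_z-1)} .
\]
We drop the index $z$ for the moment. Under $\E_\lambda$, conditionally on all other sites, the variables at $z$ have density $(1+m(Y-1))^\lambda/\varphi$ with respect to their original law, where $\varphi$ normalizes. We denote this conditional expectation by $\hat\E$ and regard $m\in[0,1]$ as a constant.

\begin{lemma}\label{site}
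Let $b_0=1/(16K)$ and let $\delta_0\le b_0$ be small enough. Suppose that $\lambda\ge0$ and $\delta:=\lambda\sigma^p\le\delta_0$, and put $b=\lambda\sigma m$. Let $D$ be a random variable attached to the site, with $|D|\le\sigma XY$. Then $\varphi\ge1/2$, and the following hold.
\begin{enumerate}[\rm(i)]
\item $\hat\E\mu^k\ge c\,m^k$ for $k=1,2,3$.
\item If $b\le b_0$, then
\[
\hat\E\Bigl[\frac{\mu D}Y\Bigr]=\frac1\varphi\sum_{j=0}^2\binom{\lambda-1}{j}m^{j+1}\,\E[D(Y-1)^j]+O\bigl((1+\lambda)^3\sigma^4m^4\bigr).
\]
\item If $b>b_0$, then $\hat\E|\mu D/Y|\le C\delta^2m^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\ge1$ Jensen's inequality gives $\varphi\ge1$. For $\lambda\le1$ we have $\varphi\ge\E\min\{1,Y\}\ge1/2$. The case $b>b_0$ can occur only if $p>1$, and then we put $q=p/(p-1)\ge3$.

The quantity $\lambda\log(1+m(Y-1))$ is at most $2bX$ if $\sigma X\le1$, and at most $\lambda\sigma X=\delta h(X)$ otherwise. By Young's inequality,
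\begin{equation}\label{dens}
(1+m(Y-1))^\lambda\le\exp\Bigl(\frac{h(X)}{8K}+C_1b^q\,\one_{\{b>b_0\}}\Bigr).
\end{equation}
Put $x_0=1$ if $b\le b_0$. Otherwise put $x_0=C_2b^{q-1}$, with $C_2$ so large that $C_2b_0^{q-1}\ge1$ and $C_2^p\ge2KC_1$. In this second case $(p-1)(q-1)=1$ gives
\[
\sigma x_0=C_2(\delta m)^{q-1}\le C_2\delta^2m^2\le1,
\]
and hence $h(x_0)=C_2^pb^q$. Since $h(X)\ge h(x_0)+X-x_0$ for $X\ge x_0$, \eqref{dens} yields in both cases
\begin{equation}\label{tail}
\hat\E\, e^{(X-x_0)_+/(2K)}\le C .
\end{equation}
In particular $\sigma X\le2$ has conditional probability at least $1/2$. As $me^{-\sigma X}\le\mu\le me^{\sigma X}$, this proves (i). It also follows from \eqref{tail} that $\hat\E|\mu D/Y|\le m\,\hat\E[\sigma Xe^{\sigma X}]\le Cm\sigma x_0$, which is (iii).

For (ii), write $\hat\E[\mu D/Y]=\varphi^{-1}m\,\E[D(1+m(Y-1))^{\lambda-1}]$ and expand the power to second order. By \eqref{dens} the remainder is at most
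$C(1+\lambda)^3m^3\sigma^3X^3e^{7\sigma X+h(X)/(8K)}$.
Multiply by $|D|\le\sigma Xe^{\sigma X}$ and integrate.
\end{proof}

\subsection{Triple collisions under the tilted law}

\begin{proposition}\label{triple}
Under Assumption \ref{adm}, and for $\delta_0$ small enough, the following hold.
\begin{enumerate}[\rm(a)]
\item For $0\le\lambda\le1$ we have $M_3(\lambda)\le C(\sigma^4N+\log N)$. Moreover, $\E\log W\ge-C(\sigma^4N+\log N)$.
\item For $1\le\lambda\le\delta_0\sigma^{-p}$ we have $M_3(\lambda)\le C\bigl((\sigma^2+\lambda^2\sigma^4)N+\log N\bigr)$.
\end{enumerate}
\end{proposition}

Part (a) is proved by resampling the weights in a strip of width of order $\sigma^{-4}$. Let $u,w$ be sites that are joined by up-right paths of $\ell$ steps, and let $\pi_{uw}$ be uniform on these paths. Let $W_{uw}$ be the $\pi_{uw}$-average of the product of the weights strictly between $u$ and $w$. Call $(u,w)$ \emph{$\eta$-balanced} if the proportion of horizontal steps lies in $[\eta,1-\eta]$. We use two standard facts on the hypergeometric distribution. The first follows from Stirling's formula, and the second is due to Hoeffding \cite{Hoe}.
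\begin{enumerate}[(H1)]
\item If $(u,w)$ is $\frac1{16}$-balanced, the position after $j$ steps has no atom larger than $C(1+\min\{j,\ell-j\})^{-1/2}$.
\item The proportion of horizontal steps among the first $j$, or the last $j$, differs from the overall proportion by more than $\eta$ with probability at most $2e^{-2\eta^2j}$.
\end{enumerate}

\begin{lemma}\label{bridge}
There is $c_0>0$ such that $\E W_{uw}^{12}+\E W_{uw}^{-12}\le C$ whenever $(u,w)$ is $\frac18$-balanced and $\ell\le2c_0\sigma^{-4}$.
\end{lemma}

\begin{proof}
Let $\cD$ be the set of sites $z$ strictly between $u$ and $w$ such that either $z$ is within $\sqrt\ell$ steps of $w$, or $(z,w)$ is $\frac1{16}$-balanced. By (H2), the $\pi_{uw}$-probability $\eta$ that the path has an interior site outside $\cD$ is at most $Ce^{-c\sqrt\ell}$.

For $z,z'$ on the same antidiagonal, let $G(z,z')$ be the expected number of sites of $\cD$ shared by two independent uniform paths from $z$ and $z'$ to $w$, starting points included. By (H1) and the Markov property at the first such site, $G\le g:=C\sqrt\ell$.

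Put $\tilde Y_z=Y_z$ on $\cD$ and $\tilde Y_z=1$ elsewhere. Let $\tilde W_j$ be the partition function that uses the weights $\tilde Y$ at steps $1,\dots,j$, and let $\tilde W=\tilde W_{\ell-1}$. Let $\nu_j$ be the law of the position after $j$ steps under the polymer measure of $\tilde W_{j-1}$. We use a quadratic functional of the kind introduced by Carmona and Hu \cite{CH}. Define
\[
J_j=\sum_{z,z'}\nu_j(z)\nu_j(z')G(z,z'),\qquad I_j=\sum_{z\in\cD}\nu_j(z)^2,\qquad R=\frac{\tilde W_j}{\tilde W_{j-1}}=\sum_z\nu_j(z)\tilde Y_z .
\]
By the Markov property,
\[
J_{j+1}=R^{-2}\sum_{z,z'}\nu_j(z)\nu_j(z')\tilde Y_z\tilde Y_{z'}\bigl(G(z,z')-\one_{\{z=z'\in\cD\}}\bigr).
\]
Let $r=\pm12$, and let $\E'$ integrate the weights at step $j$. Independence gives $\E'(R-1)^4\le C\sigma^4I_j^2$. By Jensen's inequality every fixed power of $R$ has bounded expectation. Using $R^a\le1+a(R-1)+C_a(R-1)^2(1+R^{a-2})$ and the Cauchy--Schwarz inequality, we find $\E'R^r\le1+C\sigma^2I_j$ and
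\[
\E'[R^{r-2}\tilde Y_z\tilde Y_{z'}]\le1+C\sigma^2\bigl(I_j+\nu_j(z)\one_\cD(z)+\nu_j(z')\one_\cD(z')+\one_{\{z=z'\in\cD\}}\bigr).
\]
Summing over $z,z'$ gives
\[
\E'\bigl[R^r(1+J_{j+1}/g)\bigr]\le1+J_j/g+(C\sigma^2-1/g)I_j .
\]
Since $\sigma^2g\le C\sqrt{c_0}$, the last term is nonpositive for small $c_0$. So $\tilde W_{j-1}^r(1+J_j/g)$ is a supermartingale, and $\E\tilde W^{\pm12}\le2$.

It remains to restore the weights outside $\cD$, and we may assume $\eta>0$. By Jensen's inequality, any average of products of weights along paths has moments of order $12$ and $-24$ at most $e^{C\sigma^2\ell}$. Hence $\|W_{uw}\|_{12}\le\|\tilde W\|_{12}+\eta e^{C\sigma^2\ell}$. Moreover $\E|W_{uw}-\tilde W|\le2\eta$, so
\[
\P(W_{uw}<\tilde W/2)\le\P(\tilde W<\sqrt\eta)+\P(|W_{uw}-\tilde W|>\sqrt\eta/2)\le C\sqrt\eta .
\]
Therefore $\E W_{uw}^{-12}\le2^{13}+C\eta^{1/4}e^{C\sigma^2\ell}$. As $\sigma^2\ell\le\sqrt{2c_0\ell}$, both bounds are $O(1)$ if $c_0$ is small.
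\end{proof}

\begin{proof}[Proof of Proposition \ref{triple}(a)]
Write a path as $\gamma_0,\dots,\gamma_n$ with $n=2N-2$. Put $L=\lfloor c_0\sigma^{-4}\rfloor$, and $L_t=\min\{L,t,n-t\}$ for $0<t<n$. Call $t$ \emph{bad} for $\gamma$ if $(\gamma_{t-L_t},\gamma_{t+L_t})$ is not $\frac14$-balanced. Let $B(\gamma)$ be the number of bad times.

\emph{Step 1: good times.} Fix $t$ and condition on the weights at all times outside the open interval $(t-L_t,t+L_t)$. Then $W=\sum_{u,w}A_{uw}W_{uw}$ with constants $A_{uw}\ge0$, where $u$ and $w$ are the positions at times $t\mp L_t$. For $z$ at time $t$ put
\[
\mu_z^{uw}=\pi_{uw}(z\in\gamma)\frac{W_{uz}Y_zW_{zw}}{W_{uw}},\qquad T_{uw}=\sum_z(\mu_z^{uw})^3\le1 .
\]
By convexity, $\sum_z\mu_z^3\le W^{-1}\sum_{u,w}A_{uw}W_{uw}T_{uw}$, where $z$ runs over the sites at time $t$.

We claim that $\|W_{uw}T_{uw}\|_2\le C/L_t$ if $(u,w)$ is $\frac14$-balanced. Consider first the sites $z$ for which $(u,z)$ and $(z,w)$ are $\frac18$-balanced. By Lemma \ref{bridge}, H\"older's inequality and (H1), they contribute at most $C\sum_z\pi_{uw}(z\in\gamma)^3\le C/L_t$. The remaining sites contribute at most $U=W_{uw}\sum\mu_z^{uw}$, summed over these sites. Here $\E U\le Ce^{-cL_t}$ by (H2), and $U\le W_{uw}$. So $\E U^2\le(\E U\,\E U^3)^{1/2}\le Ce^{-cL_t}$, and the claim follows.

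Let $\sum'$ denote the sum over $\frac14$-balanced pairs, and write $\sum'A_{uw}W_{uw}=A\bar W$ with $A=\sum'A_{uw}$. We may assume $A>0$. Jensen's inequality and Lemma \ref{bridge} give $\E\bar W^{-2}\le C$. Since $W\ge A\bar W$ and $0\le\lambda\le1$,
\[
\E\Bigl[W^{\lambda-1}{\sum}'A_{uw}W_{uw}T_{uw}\Bigr]\le\frac{CA^\lambda}{L_t}\,\|\bar W^{\lambda-1}\|_2\le\frac{CA^\lambda}{L_t}\le\frac C{L_t}\,\E W^\lambda .
\]
For the other pairs use $T_{uw}\le1$. Removing the conditioning and summing over $t$, we obtain
\begin{equation}\label{step1}
M_3(\lambda)\le C(\sigma^4N+\log N)+\E_\lambda Q[B].
\end{equation}

\emph{Step 2: bad times.} Consider first a path with $n$ independent fair steps. Then $t$ is bad with probability at most $2e^{-L_t/4}$. The number $B_1$ of bad times with $L_t=t$ is at most the largest of them, so $e^{B_1/8}$ has bounded mean. The same holds for the bad times with $L_t=n-t$. Split the times with $L_t=L$ into residue classes modulo $2L$. Within a class the bad events are independent, and there are at most $n/(2L)$ of them. By H\"older's inequality, the number $B_2$ of these bad times satisfies $\E e^{B_2/8}\le3^{n/(2L)}$. The measure $\pi$ has density at most $C\sqrt N$ with respect to this walk. One more application of H\"older's inequality gives
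\[
\log\pi[e^{B/24}]\le C(\sigma^4N+\log N).
\]
Let $W'=\pi[e^{B/24}\prod_{z\in\gamma}Y_z]$. For $0<\lambda\le1$, Jensen's inequality shows that
\[
\frac1{24}\,\E_\lambda Q[B]\le\E_\lambda\log\frac{W'}W\le\frac1\lambda\log\frac{\E (W')^\lambda}{\E W^\lambda}\le\log\E W'-\E\log W .
\]
The resulting inequality also holds for $\lambda=0$. With \eqref{step1},
\begin{equation}\label{step2}
M_3(\lambda)\le C(\sigma^4N+\log N)-24\,\E\log W .
\end{equation}

\emph{Step 3: closing the estimate.} Let $M^*\le2N$ be the supremum of $M_3(0)$ over all environments that satisfy Assumption \ref{adm}. The weights $1+s(Y_z-1)$, $0\le s\le1$, form such environments. For them, Lemma \ref{site}(i) gives
\[
\frac d{ds}\E\log W=-\sum_z\E\frac{s\,m_z^2(Y_z-1)^2}{1+sm_z(Y_z-1)}\ge-C\sigma^2M_2(0)\ge-C\sigma^2\sqrt{NM^*}.
\]
Hence $\E\log W\ge-C\sigma^2\sqrt{NM^*}$. Now \eqref{step2} yields $M^*\le C(\sigma^4N+\log N)+C\sigma^2\sqrt{NM^*}$, so $M^*\le C(\sigma^4N+\log N)$. This proves the bound on $\E\log W$. The bound on $M_3(\lambda)$ then follows from \eqref{step2}.
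\end{proof}

For large $\lambda$ the tilt is too strong for resampling. We use instead that a concentrated path measure has large relative entropy $H(\,\cdot\mid\pi)$.

\begin{lemma}\label{entropy}
Every probability measure $Q$ on the paths, with $\mu_z=Q(z\in\gamma)$, satisfies
\[
\sum_z\mu_z^3\le C\bigl(H(Q\mid\pi)+\log N\bigr).
\]
\end{lemma}

\begin{proof}
Identify each antidiagonal with $\Z$ by the first coordinate. On $\ell^2(\Z)$ let $Pf(x)=\frac12(f(x)+f(x-1))$ and $\nabla f(x)=f(x)-f(x-1)$. Then $\|Pf\|^2=\|f\|^2-\frac14\|\nabla f\|^2$ and $\|Pf\|_\infty^2\le\|f\|_\infty^2\le\|f\|\,\|\nabla f\|$. So for $V\ge0$ and $a=\sum_x(e^{2V(x)}-1)$,
\[
\|e^VPf\|^2\le\|f\|^2-\tfrac14\|\nabla f\|^2+a\|f\|\,\|\nabla f\|\le(1+a^2)\|f\|^2 .
\]
Take $V(z)=\mu_z^2/16$. On each antidiagonal $a\le\frac14\sum\mu_z^2$, and hence $a^2\le\frac1{16}\sum\mu_z^3$. Multiplying the operator norms gives
\[
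\pi\Bigl[\exp\sum_{z\in\gamma}V(z)\Bigr]\le C\sqrt N\exp\Bigl(\frac1{32}\sum_z\mu_z^3\Bigr).
\]
The entropy inequality now yields $\frac1{16}\sum_z\mu_z^3\le H(Q\mid\pi)+\frac1{32}\sum_z\mu_z^3+C\log N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{triple}(b)]
The polymer measure has $H(Q\mid\pi)=\sum_z\mu_z\log Y_z-\log W$. The convex function $\lambda\mapsto\log\E W^\lambda$ vanishes at $0$ and $1$, so $\E_\lambda\log W\ge0$ for $\lambda\ge1$. Apply Lemma \ref{site} with $D=Y\log Y$. Here $\E D=O(\sigma^2)$ and $\E[D(Y-1)^j]=O(\sigma^{j+1})$. In both cases of the lemma we get
\[
\hat\E[\mu\log Y]\le C(\sigma^2m+\lambda\sigma^2m^2+\delta^2m^3).
\]
By Lemma \ref{entropy} and Lemma \ref{site}(i),
\[
M_3\le C\bigl(\sigma^2N+\lambda\sigma^2\sqrt{NM_3}+\delta^2M_3+\log N\bigr).
\]
The constant does not grow when $\delta_0$ is decreased. For small $\delta_0$ the assertion follows.
\end{proof}

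\subsection{Replacing the weights}

Proposition \ref{triple} controls a sum over all sites in one environment. We therefore replace all weights at once, along a continuous path. For later use we allow the variances of $Y^0$ and $Y^1$ to be any two numbers in $[\sigma^2-\sigma^3,\sigma^2+\sigma^3]$.

Take the two environments independent. At a given site put
\[
\ell_i=\log Y^i,\qquad\Lambda_i(s)=\log\E e^{s\ell_i},\qquad V_i(s)=\Lambda_i(2s)-2\Lambda_i(s).
\]
On $[0,2]$ we have $\Lambda_i'''=O(\sigma^3)$. Since $V_i(1)=\log(1+\Var Y^i)$ is an average of $\Lambda_i''$, it follows that $\Lambda_i''=\sigma^2(1+O(\sigma))$. As $\Lambda_i(0)=\Lambda_i(1)=0$, both $\Lambda_i$ and $\Lambda_i'$ are $O(\sigma^2)$. Moreover $s\mapsto(V_i(s)/V_i(1))^{1/2}$ is a $C^1$ bijection of $[0,1]$ with derivative $1+O(\sigma)$. For $0\le t\le\pi/2$ let $s_0(t)$ and $s_1(t)$ be the preimages of $\cos t$ and $\sin t$ under the respective maps, and put
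\[
Y(t)=\exp\sum_{i=0,1}\bigl(s_i\ell_i-\Lambda_i(s_i)\bigr),\qquad D=\frac d{dt}Y(t).
\]
This path leads from $Y^0$ to $Y^1$. With $X=C(X^0+X^1)$ and a larger $K$, it satisfies Assumption \ref{adm} and $|D|\le\sigma XY(t)$. We have $\log\E Y(t)^2=V_0(1)\cos^2t+V_1(1)\sin^2t$. Up to $O(\sigma^2X^2e^{\sigma X})$, the variables $Y(t)-1$ and $D$ equal $\sum_is_i\ell_i$ and $\sum_i\dot s_i\ell_i$. Hence
\begin{equation}\label{moments}
\begin{aligned}
\E D&=0,\\
\E[D(Y-1)]&=O\bigl(|\Var Y^1-\Var Y^0|\sin t\cos t\bigr),\\
\E[D(Y-1)^2]&=\E\ell_1^3\,\sin^2t\cos t-\E\ell_0^3\,\cos^2t\sin t+O(\sigma^4).
\end{aligned}
\end{equation}
Finally, by dominated convergence,
\begin{equation}\label{deriv}
\frac d{dt}F(\lambda)=\sum_z\E_\lambda\Bigl[\frac{\mu_zD_z}{Y_z}\Bigr],
\end{equation}
where all quantities refer to the environment $Y(t)$.

\begin{proof}[Proof of Theorem \ref{comp}]
The variances agree, so the terms $j=0,1$ in Lemma \ref{site}(ii) vanish. For $\lambda\le1$ only the case $b\le b_0$ occurs. By \eqref{moments} and Lemma \ref{site}(i), the modulus of \eqref{deriv} is then at most $C\Delta M_3$. Proposition \ref{triple}(a) gives the first bound.

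For $\lambda\ge1$ the modulus of \eqref{deriv} is at most
\[
C\bigl(\lambda^2\sigma^3+\delta^2\one_{\{\lambda\sigma>b_0\}}\bigr)M_3,\qquad\delta=\lambda\sigma^p .
\]
Insert Proposition \ref{triple}(b). We have $\lambda^2\sigma^3\le\delta^2$ because $p\le3/2$, and $\sigma^2\le C\lambda^2\sigma^4$ when $\lambda\sigma>b_0$. This gives the second bound.
\end{proof}

\section{Moderate deviations for the free energy}

We return to the weights $Y_z=e^{\beta\omega_z}/\E e^{\beta\omega_z}$ and to the notation \eqref{par}.

\begin{ass}\label{omega}
The $\omega_z$ are i.i.d.\ with mean zero and variance one. Their law does not depend on $N$ or $\beta$, and $\E e^{c|\omega_z|^p}<\infty$ for some $c>0$ and $p\in[1,3/2]$.
\end{ass}

For $p=1$ this is Cram\'er's condition. From now on constants may depend on $p$ and on the law of $\omega_z$. Put
\[
\kappa=\E\omega_z^3,\qquad\rho_\beta=|\kappa|\beta^7+\beta^8 .
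\]

\begin{theorem}\label{main}
Let Assumption \ref{omega} hold, let $\beta=\beta_N\to0$, and suppose that
\begin{equation}\label{window}
\max\{s_N,\ \log N,\ \rho_\beta N\}\ll x_N\ll\beta^{4-2p}N .
\end{equation}
Then
\[
\xi_N=\frac1{x_N}\Bigl(\log W_N+\frac{\tau^2N}3\Bigr)
\]
obeys an upper tail MDP with speed $(x_N/s_N)^{3/2}$ and rate function $I(y)=\frac43y^{3/2}$. The same is true if $N$ runs through a subsequence.
\end{theorem}

\begin{remark}
The rate function is the logarithmic upper tail of the GUE Tracy--Widom law. The theorem applies, for instance, to $\beta_N=1/\log\log N$, although we cannot prove convergence to this law in that case.
\end{remark}

\subsection{The log-gamma case}

The role of the Gaussian variables is played by the law $\IG(\theta)$ of the reciprocal of a Gamma$(\theta,1)$ variable. Let $Z$ be the sum, over all paths from $(1,1)$ to $(N,N)$, of the products of i.i.d.\ $\IG(\theta)$ weights. Let $\psi=\Gamma'/\Gamma$. We need the moments of $Z$ uniformly in $\theta$, and we derive them by the method of Emrah, Janjigian and Sepp\"al\"ainen \cite{EJS}.

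\begin{proposition}\label{lg}
Let $N,\theta\to\infty$ and $\lambda>0$, and put $v=\lambda^3N/\theta^2$. Suppose that $\lambda\ll\theta$, $v\to\infty$ and $\lambda\log(\theta N)\ll v$. Then
\[
\log\E Z^\lambda=-2N\lambda\psi(\theta/2)+\frac v3+o(v).
\]
\end{proposition}

\begin{proof}
For $a,b\in(0,\theta)$ add independent weights with law $\IG(a)$ at the sites $(i,0)$ and $\IG(b)$ at the sites $(0,j)$, $i,j\ge1$, and weight $1$ at the origin. Let $Z^{a,b}_{m,n}$ be the partition function from $(0,0)$ to $(m,n)$, and let $Z^{a,b}=Z^{a,b}_{N,N}$. We use the following result of Sepp\"al\"ainen \cite[Theorem 3.3]{Sep}. If $a+b=\theta$, then for fixed $n$ the ratios $Z^{a,b}_{i,n}/Z^{a,b}_{i-1,n}$ are i.i.d.\ $\IG(a)$, and for fixed $m$ the ratios $Z^{a,b}_{m,j}/Z^{a,b}_{m,j-1}$ are i.i.d.\ $\IG(b)$.

For general $a,b$ put $u=a+b-\theta$. The density of $\IG(a)$ with respect to $\IG(a-u)$ is $y^{-u}\Gamma(a-u)/\Gamma(a)$. Changing the law on the horizontal axis therefore turns $(Z_{m,n})^u$ into $(Z_{m,n}/Z_{m,0})^u$ in a model with parameter sum $\theta$. This gives the identity of \cite{Rai,EJS} in its polymer form:
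\begin{equation}\label{rains}
\E(Z^{a,b}_{m,n})^u=\Bigl(\frac{\Gamma(a-u)}{\Gamma(a)}\Bigr)^m\Bigl(\frac{\Gamma(b-u)}{\Gamma(b)}\Bigr)^n .
\end{equation}
All parameters below are $\theta/2+O(\lambda)$, where $\psi'\sim2/\theta$ and $\psi''\sim-4/\theta^2$. Factors $(\theta N)^{O(\lambda)}$ are $e^{o(v)}$. Abbreviate $E(u)=\exp(-2Nu\psi(\theta/2))$, and from now on let $a=(\theta+\lambda)/2$. Taylor expansion in \eqref{rains} gives
\begin{equation}\label{two}
\E(Z^{a,a})^\lambda=E(\lambda)e^{v/3+o(v)},\qquad\E(Z^{a,a+\lambda})^{2\lambda}=E(2\lambda)e^{14v/3+o(v)} .
\end{equation}

Let $U_k$ be the product of the $\IG(a)$ weights at $(1,0),\dots,(k,0)$. Let $Z_k$ be the partition function from $(k,1)$ to $(N,N)$, so that $Z_1=Z$. The upper bound follows from $Z^{a,a}\ge U_1Z$ and $\E U_1^\lambda\ge\theta^{-\lambda}$. We prove the lower bound in three steps.

\emph{Step 1: long stays on the axes are negligible.} Fix $\eps\in(0,1)$ and put $k_0=\lceil\eps N\lambda/\theta\rceil$. The paths that start horizontally contribute $Z_\le+Z_>$ to $Z^{a,a}$, where
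\[
Z_\le=\sum_{k\le k_0}U_kZ_k,\qquad Z_>=\sum_{k>k_0}U_kZ_k .
\]
Put $d=\eps\lambda/4$. Lowering a parameter increases the weights stochastically. So $Z_>/U_{k_0}$, which is independent of $U_{k_0}$, is stochastically dominated by $Z^{a-d,a+d}_{N-k_0,N}$. Let $g(s)=\log(\Gamma(s-\lambda)/\Gamma(s))$, so that $g'\sim-2\lambda/\theta$ and $g''\sim4\lambda/\theta^2$. By \eqref{rains},
\begin{align*}
\log\frac{\E Z_>^\lambda}{\E(Z^{a,a})^\lambda}&\le N\bigl(g(a-d)+g(a+d)-2g(a)\bigr)-k_0\bigl(g(a-d)-g(a)\bigr)\\
&\le-\eps^2v/4+o(v).
\end{align*}
By symmetry $\E(Z^{a,a})^\lambda\le2\cdot4^\lambda(\E Z_\le^\lambda+\E Z_>^\lambda)$. Hence
\begin{equation}\label{short}
\E Z_\le^\lambda\ge E(\lambda)e^{v/3-o(v)} .
\end{equation}

\emph{Step 2: comparison of $Z_k$ with $Z$.} Put $u=2\lambda$, $a'=\theta/2+2u$ and $b'=\theta/2-2u$. Add independent weights with law $\IG(a')$ at $(i,N+1)$ and $\IG(b')$ at $(N+1,j)$ for $1\le i,j\le N$, and weight $1$ at $(N+1,N+1)$. Let $\hat Z_k$ be the partition function from $(k,1)$ to $(N+1,N+1)$. This is a rotated copy of the stationary model, so the ratios $\hat Z_k/\hat Z_{k+1}$ are i.i.d.\ $\IG(a')$. Let $\hat Z_k^{\rm c}$ be the contribution of the paths that use a site $(N+1,j)$ with $j\le N$, and let $\cE=\{\hat Z_1^{\rm c}\ge\hat Z_1/2\}$.

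A path from $(k,1)$ to $(N,N)$ must meet any path from $(1,1)$ to $(N,j)$. Exchanging the two after their first common site shows that $Z_k\hat Z_1^{\rm c}\le Z\hat Z_k^{\rm c}$. Thus
\begin{equation}\label{onE}
Z_\le\le2ZR\quad\text{on }\cE,\qquad\text{where } R=\sum_{k\le k_0}U_k\frac{\hat Z_k}{\hat Z_1}.
\end{equation}

On $\cE^c$ the paths through the added row carry more than half of $\hat Z_1$. This remains true if the weights of that row are increased, by a monotone coupling, to $\IG(a'-u)$. In the rotated notation, $\cE^c$ therefore implies $Z^{a'-u,b'}\le2Z^{a'-u,b'+2u}$. The Markov and Cauchy--Schwarz inequalities and \eqref{rains} give
\begin{align*}
\P(\cE^c)^2&\le2^u\,\E(Z^{a'-u,b'+2u})^u\;\E(Z^{a'-u,b'})^{-u}\\
&=2^u\Bigl(\frac{\Gamma(\theta/2+2u)\,\Gamma(\theta/2-u)^2}{\Gamma(\theta/2-2u)\,\Gamma(\theta/2+u)^2}\Bigr)^N=e^{-64v+o(v)} .
\end{align*}
Since $Z_\le\le Z^{a,a+\lambda}$, the second formula in \eqref{two} shows that $\E[Z_\le^\lambda;\cE^c]\le E(\lambda)e^{(7/3-16)v+o(v)}$. So \eqref{short} and \eqref{onE} imply
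\begin{equation}\label{ZR}
\E(ZR)^\lambda\ge E(\lambda)e^{v/3-o(v)} .
\end{equation}

\emph{Step 3: removing $R$.} We have $R\le k_0U_1\max_{j<k_0}e^{S_j}$, where $S$ is a random walk independent of $U_1$. Its steps are logarithms of quotients of independent $\IG(a)$ and $\IG(a')$ variables, and their mean is positive. Fix conjugate exponents $r,r'>1$ and put $w=r'\lambda$. Then
\[
\log\E e^{wS_1}=\int_{a'}^{a'+w}\psi-\int_{a-w}^a\psi\le C_r\frac{\lambda^2}\theta .
\]
Doob's $L^2$ inequality for the submartingale $e^{wS_j/2}$ gives $\log\E R^w\le C_r\eps v+o(v)$. Apply H\"older's inequality in \eqref{ZR}. As $\eps$ is arbitrary,
\[
\E Z^{r\lambda}\ge E(r\lambda)e^{rv/3-o(v)} .
\]
Use this with $\lambda/r$ in place of $\lambda$, and let $r\downarrow1$.
\end{proof}

Given $\sigma$, let $\theta=2+\sigma^{-2}$, and let $Y^0_z$ be $\theta-1$ times an $\IG(\theta)$ variable. Then $\E Y^0_z=1$, $\Var Y^0_z=\sigma^2$ and $\tau=1/(\theta-1)$. The function $s\mapsto\log\E(Y^0_z)^s$ vanishes at $0$ and $1$. Its second derivative $\psi'(\theta-s)$ is $O(\sigma^2)$ for $|s|\le\theta/2$. By Chernoff's bound,
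\[
\P(|\log Y^0_z|>\sigma x)\le Ce^{-c\min\{x^2,x/\sigma\}}\le Ce^{-ch(x)},\qquad x\ge1 .
\]
So $Y^0$ satisfies Assumption \ref{adm} with a fixed $K$. The third cumulant of $\log Y_z^0$ is $-\psi''(\theta)$, whence $\E(\log Y^0_z)^3=O(\sigma^4)$.

For this environment $\log W=\log Z+2N\log\frac{\theta-1}2+O(\log(\theta N))$, and Stirling's series gives
\begin{equation}\label{stirling}
\log\frac{\theta-1}2-\psi(\theta/2)=-\frac{\tau^2}6+O(\tau^4).
\end{equation}
Under the hypotheses of Proposition \ref{lg} we thus have
\begin{equation}\label{F0}
F^0(\lambda)=-\frac{\tau^2N}3+(1+o(1))\frac{\lambda^2\tau^2N}3+O(\tau^4N).
\end{equation}

\subsection{The general case with Lindeberg's method}

\begin{proof}[Proof of Theorem \ref{main}]
Condition \eqref{window} is unchanged when $x_N$ is multiplied by a constant, so it suffices to treat $y=1$. Put
\[
v=\frac{x_N^{3/2}}{\beta^2\sqrt N}=2\Bigl(\frac{x_N}{s_N}\Bigr)^{3/2},\qquad\lambda=t\Bigl(\frac{x_N}{\beta^4N}\Bigr)^{1/2}\quad\text{for fixed }t>0 .
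\]
Then $\lambda x_N=tv$. By \eqref{window} we have $v\to\infty$ and $\lambda\sigma^p\to0$. Also $\beta N\to\infty$, so $\log\theta=O(\log N)$. Hence Proposition \ref{lg} applies, and \eqref{F0} reads $F^0(\lambda)=-\tau^2N/3+t^2x_N/3+o(x_N)$.

The given weights satisfy Assumption \ref{adm} with $X_z=1+2|\omega_z|$, and $\E(\log Y_z)^3=\kappa\sigma^3+O(\sigma^4)$. So $\Delta\sigma^4\le C\rho_\beta$, and both error bounds of Theorem \ref{comp} are $o(x_N)$. Therefore
\begin{equation}\label{laplace}
\lim_{N\to\infty}\frac1v\log\E e^{tv\xi_N}=\frac{t^3}3\qquad\text{for all }t>0 .
\end{equation}
We conclude as in the G\"artner--Ellis theorem. Markov's inequality with $t=1$ gives $\P(\xi_N\ge1)\le e^{-2v/3+o(v)}$. Now let $t>1$. Applying \eqref{laplace} at values close to $t$ shows that $\xi_N\to t^2$ in probability under the law tilted by $e^{tv\xi_N}$. Undoing the tilt gives $\P(\xi_N\ge1)\ge e^{-2t^3v/3-o(v)}$. Let $t\downarrow1$.
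\end{proof}

\begin{example}
Let $\omega_z$ be standard Gaussian or a random sign, so that $\kappa=0$ and we may take $p=3/2$. Let $\beta=N^{-\alpha}$ with $1/10\le\alpha<1/4$. Then
\[
\P\bigl(\log W_N+\tau^2N/3\ge a_Ns_N\bigr)=e^{-(4/3+o(1))a_N^{3/2}}\qquad\text{whenever }1\ll a_N\ll N^{(2+\alpha)/3}.
\]
For random signs this is the entire range between the fluctuation scale and the order $\beta N$ of the largest possible value of $\log W_N$.
\end{example}

The case $\lambda=0$ of our estimates also yields the limit law, by the strategy of \cite{KQ,Ran}.

\begin{corollary}
Let Assumption \ref{omega} hold and $\beta=N^{-\alpha}$, where $2/17<\alpha<1/4$, or $1/10<\alpha<1/4$ if $\kappa=0$. Then $(\log W_N+\tau^2N/3)/s_N$ converges in distribution to the GUE Tracy--Widom law.
\end{corollary}

\begin{proof}
The condition on $\alpha$ ensures that $\rho_\beta N+\log N\ll s_N$. Krishnan and Quastel \cite{KQ} prove that $(\log Z+2N\psi(\theta/2))/(-N\psi''(\theta/2))^{1/3}$ converges to the GUE Tracy--Widom law when $\theta\sim N^{2\alpha}$ and $0<\alpha<1/4$. By \eqref{stirling}, this is the assertion for $Y^0$. Along the path $Y(t)$, for real $|u|\le1$,
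\[
\frac d{dt}\E W^{iu}=iu\sum_z\E\bigl[(W^z)^{iu}m_zD_z(1+m_z(Y_z-1))^{iu-1}\bigr].
\]
Expand the last power as in Lemma \ref{site}(ii) and use \eqref{moments}. The derivative is then at most $C|u|\Delta M_3(0)\le C|u|(\rho_\beta N+\log N)$ in modulus. For $u$ of order $1/s_N$ this tends to zero, so the characteristic functions have the same limit.
\end{proof}

\subsection{The two ends of the window}

\begin{theorem}\label{sharp}
Let Assumption \ref{omega} hold and $\beta=\beta_N\to0$. The conclusion of Theorem \ref{main} fails in each of the following cases, provided that $x_N\gg\max\{s_N,\log N\}$.
\begin{enumerate}[\rm(a)]
\item $x_N=\beta^7N$ and $\kappa\ne0$.
\item $x_N=\beta^{4-2p}N$ and $\P(\omega_z>u)\ge e^{-Cu^p}$ for all large $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have no lower bound on $M_3$ along the interpolation. To do without one, we compare with a log-gamma environment of slightly different variance $\tilde\sigma^2=\sigma^2(1-\eta\kappa\sigma^3)$, where $\eta\in(0,1)$ is fixed. Denote its quantities by $\tilde F$ and $\tilde\tau$. Then
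\begin{equation}\label{shift}
\tilde\tau^2=\tau^2-(2+o(1))\eta\kappa\sigma^7 .
\end{equation}
Let $0\le\lambda\le1/2$ and $S_k=\E_\lambda\sum_zm_z^k$. By Lemma \ref{site}(i), $S_k\le CM_k$ for $k\le 3$, and so $S_2\le C\sqrt{NS_3}$. Moreover $\binom{\lambda-1}2\ge3/8$ and $1/2\le\varphi\le1$. Now \eqref{deriv}, \eqref{moments} and Lemma \ref{site}(ii) give
\[
\sign(\kappa)\frac d{dt}F(\lambda)\ge|\kappa|\cos t\,\Bigl(c\sigma^3S_3\sin^2t-C\eta\sigma^5\sqrt{NS_3}\,\sin t\Bigr)-C\sigma^4S_3 .
\]
The bracket is a quadratic polynomial in $\sqrt{S_3}\sin t$, and it is at least $-C\eta^2\sigma^7N$. By Proposition \ref{triple}(a),
\begin{equation}\label{skew}
\sign(\kappa)\bigl(F(\lambda)-\tilde F(\lambda)\bigr)\ge-C\eta^2|\kappa|\sigma^7N-C(\sigma^8N+\log N),
\end{equation}
with $C$ independent of $\eta$. The gain in \eqref{shift} is linear in $\eta$, while the loss in \eqref{skew} is quadratic. Take $\eta$ small and $\lambda=\beta^{3/2}$, and use \eqref{F0} for $\tilde F$. With $v$ as in the proof of Theorem \ref{main}, we obtain
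\begin{equation}\label{contra}
\liminf_{N\to\infty}\ \sign(\kappa)\Bigl(\frac1v\log\E e^{v\xi_N}-\frac13\Bigr)>0 .
\end{equation}
On the other hand, Theorem \ref{comp} and \eqref{F0} give $\log\E e^{2v\xi_N}\le Cv$. If the upper tail MDP held, Laplace's method would therefore yield $v^{-1}\log\E e^{v\xi_N}\to\sup_{y\ge0}(y-\frac23y^{3/2})=\frac13$. This contradicts \eqref{contra}.

(b) Here $v=x_N\beta^{-p}$. Fix $y\ge1$ and let $k=\lceil yx_N\rceil=o(N)$. Fix a path from $(1,1)$ to $(k+1,k+1)$. With probability at least $e^{-Cyv}$, its first $2k$ sites all have $Y_z\ge e^3$. In that case $W\ge e^{6k}4^{-k}W'$, where $W'$ is the normalized partition function from $(k+1,k+1)$ to $(N,N)$, which is independent of these weights. By Proposition \ref{triple}(a) and $\E W'=1$, with probability at least $1/2$ we have $\log W'\ge-C(\beta^4N+\log N)=-o(x_N)$. Hence $\P(\xi_N\ge y)\ge\frac12e^{-Cyv}$ for large $N$, with $C$ independent of $y$. For large $y$ this is incompatible with a rate of order $y^{3/2}$.
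\end{proof}

\section{Large deviations at fixed temperature}

Theorem \ref{comp} holds for every $N$, so we may also let $N\to\infty$ while $\beta$ stays fixed. For small $\beta$ and $0\le\lambda\le c\beta^{-p}$ put
\[
f_\beta(\lambda)=\lim_{N\to\infty}\frac{F(\lambda)}{2N}.
\]
The limit exists by superadditivity. Thus $f_\beta(0)$ is the quenched minus the annealed free energy per step, and $\lambda f_\beta(\lambda)$ is the growth rate of $\E W^\lambda$.

\begin{theorem}\label{fixed}
Under Assumption \ref{omega} there are constants $c,C>0$ such that the following hold for all sufficiently small $\beta$.
\begin{enumerate}[\rm(a)]
\item We have
\[
\Bigl|f_\beta(\lambda)-\frac{\tau^2}6(\lambda^2-1)\Bigr|\le
\begin{cases}
C\rho_\beta,&0\le\lambda\le1,\\
C(\beta+\lambda^2\beta^{2p})\lambda^2\beta^4,&1\le\lambda\le c\beta^{-p}.
\end{cases}
\]
\item If $\kappa\ne0$, then $c\le(f_\beta(0)+\tau^2/6)/(\kappa\beta^7)\le C$.
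\item Let $y=y(\beta)$ satisfy $\rho_\beta\ll y\ll\beta^{4-2p}$ as $\beta\to0$. Then the upper and the lower limit, as $N\to\infty$, of
\[
-\frac1N\log\P\bigl(\log W_N\ge(2f_\beta(0)+y)N\bigr)
\]
are both $(\frac23+o(1))\,y^{3/2}\beta^{-2}$ as $\beta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $\theta$, Sepp\"al\"ainen \cite{Sep} shows that $N^{-1}\E\log Z\to-2\psi(\theta/2)$. Georgiou and Sepp\"al\"ainen \cite{GS} show that
\[
\lim_{N\to\infty}\frac1N\log\E Z^\lambda=2\log\frac{\Gamma((\theta-\lambda)/2)}{\Gamma((\theta+\lambda)/2)},\qquad0<\lambda<\theta .
\]
By \eqref{stirling}, the expansion $\psi''(\theta/2)=-4\tau^2+O(\tau^4)$ and Taylor's formula,
\[
\lim_{N\to\infty}\frac{F^0(\lambda)}{2N}=\frac{\tau^2}6(\lambda^2-1)+O\bigl((1+\lambda^4)\tau^4\bigr),\qquad0\le\lambda\le\theta/2 .
\]
Now Theorem \ref{comp} gives (a), and with it the upper bound in (b). For the lower bound in (b), divide \eqref{skew} at $\lambda=0$ by $2N$, let $N\to\infty$, and use \eqref{shift} with a small $\eta$.

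For (c), take any sequence $\beta_k\to0$. Choose $N_k$ very large, along a subsequence that realizes the upper or the lower limit at $\beta_k$. By (a), the numbers $x_k=(2f_{\beta_k}(0)+\tau^2/3+y)N_k$ are asymptotic to $yN_k$. They satisfy \eqref{window} if $N_k$ grows fast enough. Theorem \ref{main} then gives the assertion.
\end{proof}

\begin{example}
For standard Gaussian weights $\tau=1-e^{-\beta^2}$ and $\kappa=0$. Hence
\[
f_\beta(0)=-\frac{\beta^4}6+\frac{\beta^6}6+O(\beta^8).
\]
The first term is the one found in \cite{Nak}. In general, Theorem \ref{fixed} shows that the free energy depends on the weights only through the variance of $Y_z$ up to order $\beta^6$, and that this stops being true at order $\beta^7$.
\end{example}

\end{document}
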